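# A Sharp Bound of Two Limit Cycles for Two-Strategy Replicator-Mutator Dynamics with Logistic Environmental Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gong, Yao, Gao and Cao coupled two-strategy replicator-mutator dynamics to a logistic resource on which the payoffs depend affinely. They proved that the limit cycle is unique under four sign conditions on the payoffs and two balance conditions. We determine how far this uniqueness extends. For arbitrary real payoffs, every positive mutation rate and every positive enhancement ratio, their model has at most two closed orbits, counted with multiplicity. The bound is attained, even by games that violate only one of the four sign conditions. Three explicit inequalities describe exactly the feedback strengths for which some choice of payoffs and mutation rate gives two limit cycles. The upper bound rests on a new criterion for non-symmetric generalized Liénard systems. Finally, in games that satisfy the sign conditions, a constant incentive never produces a second limit cycle, whereas an incentive proportional to the resource can.

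## 1 Introduction

Evolutionary game dynamics describe how strategies spread according to their payoffs [8]. When the players share a resource, their choices change the resource, which in turn changes the payoffs. Weitz et al. [14] modeled this loop by coupling the replicator equation to a logistic resource equation. Their model has neutral periodic orbits and attracting heteroclinic cycles, but no limit cycles. Limit cycles appear once one adds intrinsic resource dynamics [13], nonlinear imitation [10], or mutation [6].

The last mechanism is the subject of this paper. Gong, Yao, Gao and Cao [6] assume that cooperation is dominant when the resource is depleted and that defection is dominant when it is abundant. They find a supercritical Hopf bifurcation in the mutation rate. Under two further equalities among the parameters, they prove that the limit cycle is unique and almost globally stable. They leave open the number of limit cycles when either equality fails.

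It is natural to ask the same question without the dominance assumptions, because incentives shift the payoffs and can destroy dominance. The answer matters for control, since a second limit cycle would bound the basin of the stable oscillation.

Local bifurcation methods give lower bounds for such counts. For example, five nested limit cycles occur in a different, quartic game model [5]. Global upper bounds are harder. The classical theorems of Zhang [15] and Coppel [2] give at most one limit cycle for Liénard systems. Rychkov's bound of two [12] uses a symmetry that our system lacks.

Two recent works go further. OpenAI [11] proved a bound of two for all classical quintic Liénard systems. Cao, Chen and Tang [1] gave several criteria for generalized Liénard systems. One of them yields a bound of two when the two branches of the damping quotient have opposite convexity as functions of the potential. The Liénard form that arises here contains a logistic nonlinearity. Moreover, in the relevant regime both branches of its damping quotient grow exponentially with the potential, so that convexity hypothesis fails.

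In this work we show that the maximal number of limit cycles of the model of [6], over all real payoffs and positive mutation rates, is exactly two (Theorems 6 and 9). We characterize the feedback strengths that admit two limit cycles. We also show that two of the four sign conditions of [6] already imply that there is at most one, and that neither of these two can be dropped (Corollary 7 and Theorem 10).

The main step is Theorem 4, which shows that every non-hyperbolic closed orbit is a double cycle of one fixed type. Its overall scheme follows [11]: cut an orbit by chords, fit a two-parameter model on each chord, and follow the fitted parameters. The model, the fit and the estimates are different. We compare with integrable systems whose damping quotient is affine in the height of the nullcline. The fit is then linear, and the key inequality comes from the logistic law.

Section 2 introduces the model and its Liénard form. Section 3 proves the upper bound and constructs the examples. Section 4 treats incentives, and Section 5 concludes. Two technical proofs are given in the appendices.

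## 2 Problem Formulation

### 2.1 The closed-loop system

Let $x\in[0,1]$ be the fraction of cooperators and $r\in[0,1]$ the resource level. The payoff matrix is

$$(1-r)\begin{bmatrix}R_1&S_1\\T_1&P_1\end{bmatrix}+r\begin{bmatrix}R_2&S_2\\T_2&P_2\end{bmatrix}.$$

Put $a=R_1-T_1$, $b=S_1-P_1$, $c=T_2-R_2$ and $d=P_2-S_2$. We call $A=a+c$ and $B=b+d$ the *feedback strengths*. The model of [6] is

$$\begin{aligned}\dot x&=x(1-x)\big[ax+b(1-x)-r\,(Ax+B(1-x))\big]+\mu(1-2x),\\ \dot r&=r(1-r)\,[\theta x-(1-x)].\end{aligned}\tag{1}$$

Here $\mu>0$ is the mutation rate and $\theta>0$ is the enhancement ratio. The uniqueness theorem of [6] assumes $a,b,c,d>0$, $\theta=1$ and $A=B$. We allow arbitrary real $a,b,c,d$, and we count closed orbits in the unit square.

Define

$$\zeta=A+\theta B,\qquad \xi_1=2A+\theta B,\qquad \xi_2=A+2\theta B,$$

so that $\xi_1+\xi_2=3\zeta$. The substitution $(x,r,t)\mapsto(1-x,1-r,\theta t)$ preserves the form of (1). It acts on the parameters by

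$$(a,b,c,d,\mu,\theta)\mapsto\theta^{-1}(d,c,b,a,\mu,1),\qquad(\zeta,\xi_1,\xi_2)\mapsto\theta^{-2}(\zeta,\xi_2,\xi_1).\tag{2}$$

### 2.2 Liénard form

Write $r=\phi(v)=e^v/(1+e^v)$ and $\psi(r)=r(1-r)$, so that $\phi'=\psi(\phi)$. We consider systems

$$\dot w=F(w)-\phi(v),\qquad \dot v=g(w),\qquad (w,v)\in I\times\mathbb R.\tag{3}$$

Here $F$ and $g$ are analytic on an open interval $I$. We assume that, for some $w_0\in I$, the function $g(w)/(w-w_0)$ is analytic and positive on $I$, and that $0<F(w_0)<1$. The *damping quotient* is $R=F'/g$. Reductions to such a form are standard for predator-prey models [9].

**Lemma 1.** *If (1) has a closed orbit, then $\zeta>0$, and all closed orbits lie in the part of the open square where $Az+B>0$, with $z=x/(1-x)$. There, up to a positive time change, (1) has the form (3) with $w=z$, $w_0=1/\theta$ and*

$$F=\frac{P(z)}{Az+B},\qquad g=\frac{\theta z-1}{z(Az+B)},\qquad P(z)=az+b+\mu\Big(\frac1z+1-z-z^2\Big).\tag{4}$$

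**Proof.** The horizontal sides of the square are invariant, and the vertical sides are crossed inward. Closed orbits therefore lie in the interior. After multiplication by $(1+z)/z$, the vector field becomes

$$\dot z=P(z)-(Az+B)\phi(v),\qquad \dot v=\theta-1/z.$$

On a vertical line where $Az+B=0$, the component $\dot z$ is constant, so no closed orbit meets such a line. Every closed orbit meets $z=1/\theta$. Hence $\zeta\neq0$, and there is at most one equilibrium.

A closed orbit must surround this equilibrium, which therefore exists and is not a saddle. Its Jacobian determinant has the sign of $\zeta$, so $\zeta>0$. Division by $Az+B$ gives (4). ∎

If one of $\xi_1,\xi_2$ is negative, then by (2) we may assume that $\xi_1<0<\zeta$. In this case $A<0<B$. Put

$$w=\frac{|A|}{B}z,\qquad \alpha=\frac{|A|}{\theta B}\in\Big(\frac12,1\Big),\qquad\beta=1-\alpha.$$

A constant time change gives (3) on $I=(0,1)$, with $w_0=\alpha$ and

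$$F=\frac pw+qw+\frac k{1-w}+C,\qquad g=\frac{\epsilon\,(w-\alpha)}{w(1-w)},\qquad p,q,\epsilon>0.\tag{5}$$

The constants are $p=\mu|A|/B^2$, $q=\mu B/A^2$ and $\epsilon=1/(\alpha B)$. For fixed $A,B,\theta$, the pair $(k/\mu,C/\mu)$ is an invertible affine function of $(a/\mu,b/\mu)$. We also have

$$p=q\alpha^3\theta^3,\qquad \xi_1=\theta B(1-2\alpha),\qquad\xi_2=\theta B(2-\alpha).\tag{6}$$

Partial fractions give

$$\epsilon R=R_0+\frac{N_0}{w-\alpha}+\text{const},\qquad R_0=\frac p{\alpha w}+\frac k{\beta(1-w)}-qw,\qquad N_0=\alpha\beta F'(\alpha).\tag{7}$$

We write $\varpi=1/\beta-1/\alpha$, which is positive.

## 3 System Dynamics and the Number of Limit Cycles

### 3.1 Arcs and chords

Consider (3), and take $s$ with $\phi(-s)<F(w_0)$. Follow the orbit of $(w_0,-s)$ forward and backward until it first returns to the line $w=w_0$. When both returns exist, we obtain a *right arc* and a *left arc*, which end at heights $V_R(s)$ and $V_L(s)$. The displacement is

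$$\mathcal D(s)=V_R(s)-V_L(s).$$

Closed orbits correspond to zeros of $\mathcal D$, and *multiplicity* means the order of the zero. Orbits spiral outward where $\mathcal D>0$. By the Poincaré-Bendixson theorem, $\mathcal D$ is defined on the whole interval between any two of its zeros.

Where $\dot w=0$ we have $\ddot w=-\phi'g$. Each arc therefore has exactly one turning point, its *tip*. We denote the abscissa of the tip by $w_R$ or $w_L$, or by $w_*$ when either is meant. An arc consists of two graphs $v_0(w,s)<v_1(w,s)$. The quantities

$$y_0=F-\phi(v_0),\quad y_1=\phi(v_1)-F,\quad E_0=-y_0\,\partial_sv_0,\quad E_1=y_1\,\partial_sv_1$$

are positive. To the vertical chord at $w$ we attach

$$T=v_1-v_0,\qquad M=\int_{v_0}^{v_1}(\phi-F)\,dv,\qquad H=\frac1{y_0}+\frac1{y_1},\qquad m=\ln\frac{E_1}{E_0}.$$

For these functions, a prime denotes $\partial_w$ and a subscript $s$ denotes $\partial_s$. From $v_0'=g/y_0$ and $v_1'=-g/y_1$ we obtain $E_0'=F'E_0/y_0$ and $E_1'=-F'E_1/y_1$. It follows that

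$$T'=-gH,\qquad M'=-F'T,\qquad m'=-F'H,\tag{8}$$

$$T_s=\frac{E_0}{y_0}+\frac{E_1}{y_1}>0,\qquad M_s=E_1-E_0,\qquad H_s=-\sum_{i=0,1}\frac{\phi'(v_i)E_i}{y_i^3}<0.\tag{9}$$

Near its tip, an arc is an analytic graph over $v$ with a nondegenerate extremum. The tip moves outward with speed $\nu=|dw_*/ds|>0$, and both $E_i$ tend to $|g(w_*)|\nu$. Thus $T$, $M$ and $m$ vanish at the tip. With $\ell=|w_*-w|$, we have

$$T=\sqrt\ell\cdot\big(\text{a positive analytic function of }(\ell,s)\big).\tag{10}$$

In particular, integrals of $T$ or $M$ against a smooth function, taken up to the tip, can be differentiated in $s$ under the integral sign.

Let $m_R,m_L$ be the values of $m$ at $w_0$ on the two arcs. On either arc, $dV/ds=y_0e^m/y_1$. The characteristic exponent of a closed orbit is $\Lambda=\oint F'dt=m_R-m_L$. At the corresponding zero of $\mathcal D$,

$$\frac{d\mathcal D}{ds}=\frac{dV_L}{ds}(e^\Lambda-1).$$

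If $\Lambda=0$, then

$$\frac{d^2\mathcal D}{ds^2}=\frac{dV_L}{ds}\,\delta,\qquad\delta:=\frac{d}{ds}(m_R-m_L).\tag{11}$$

If all closed orbits have $\Lambda<0$, or all have $\Lambda>0$, then there is at most one.

Finally, for constants $\lambda$ and $\kappa$, put

$$S=R-\lambda-\kappa F,\qquad\Omega(s)=\int_{w_L}^{w_R}gSH\,dw.$$

By (8), $[m-(\lambda+\kappa F)T-\kappa M]'=-gSH$. Hence $\Omega$ is the difference between the values of this bracket at $w_0$ on the right and left arcs. Therefore

$$\Omega=\Lambda\ \text{ at a closed orbit},\qquad\Omega_s=\delta\ \text{ at a closed orbit with }\Lambda=0.\tag{12}$$

### 3.2 Regimes with at most one closed orbit

The first lemma is a version of Zhang's uniqueness argument [15].

**Lemma 2.** *Suppose that $N=(w-w_0)(R-\kappa F)$ is strictly concave for some constant $\kappa$. Then (3) has at most one closed orbit, and such an orbit has $\Lambda<0$. The hypothesis holds for (4) when $\xi_1,\xi_2\ge0$, and for (5) when $k\le0$.*

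**Proof.** The function $gS$ has the sign of $N_\lambda=N-\lambda(w-w_0)$. If $N(w_0)\le0$, take $\lambda=N'(w_0)$. Then (12) gives $\Lambda<0$ for every closed orbit.

If $N(w_0)>0$, the equilibrium is repelling. If closed orbits exist, an orbit leaving the equilibrium tends to the innermost one, $\Gamma$. Thus $\Lambda(\Gamma)\le0$.

Choose $\lambda$ so that $N_\lambda$ takes the same value at the two tips of $\Gamma$. This value is negative, since otherwise (12) would give $\Lambda(\Gamma)>0$. So $N_\lambda$ has zeros $w_1\in(w_L,w_0)$ and $w_2\in(w_0,w_R)$. Concavity also gives $S'\le-N(w_0)/(w-w_0)^2<0$.

For arcs near or outside $\Gamma$, integration by parts yields

$$\Omega=\int_{w_1}^{w_2}gSH\,dw+\int_{w_L}^{w_1}S'T\,dw+\int_{w_2}^{w_R}S'T\,dw.$$

By (9), $\Omega_s<0$. If $\Lambda(\Gamma)=0$, then $\delta<0$, and $\Gamma$ could not attract from inside. Hence $\Lambda(\Gamma)<0$. Since $\Omega$ decreases, any further closed orbit also has $\Lambda<0$, which proves uniqueness.

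For (4), take $\kappa=-AB/\zeta$. Then

$$\theta N=zP'-\frac A\zeta P=\text{affine}-\frac\mu\zeta\Big(\frac{\xi_1}z+\xi_2z^2\Big).$$

For (5), take $\kappa=1/(\epsilon\alpha)$. Then

$$\epsilon N=\text{affine}+\frac{k\varpi\beta}{1-w}-q\Big(1+\frac1\alpha\Big)w^2.$$

Both functions are strictly concave under the stated conditions. ∎

**Lemma 3.** *In (5), suppose that $k>0$ and $F'(\alpha)\le0$. Then every closed orbit has $\Lambda>0$.*

**Proof.** See Appendix A. ∎

### 3.3 Non-hyperbolic closed orbits

The remaining regime is (5) with $k>0$ and $F'(\alpha)>0$. We treat it by a general criterion. Put $K=R'/F'$, the slope of $R$ as a function of $F$. The main hypothesis says that this function is concave on the left branch of the nullcline and convex on the right branch.

**Theorem 4.** *Suppose that (3) satisfies the following conditions for some $w_m<w_0$ in $I$:*

1. *$F'(w)$ has the sign of $w-w_m$;*
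2. *$K'>0$ on $I\setminus[w_m,w_0]$, and $K>0$ for $w<w_m$;*
3. *$R'\le0$ on $(w_m,w_0)$.*

*Then every closed orbit with $\Lambda=0$ has $\delta>0$. It is therefore a double cycle, attracting from inside and repelling from outside.*

**Proof.** Suppose that a closed orbit has $\Lambda=0$ and $\delta\le0$. We construct a function $\mathcal A(w)$ that is negative near $w_L$ and positive near $w_R$, but has negative derivative at each of its zeros.

All quantities are evaluated on the given orbit. Since $\Lambda=0$, the functions $v_i$ and $E_i$ of the two arcs agree at $w_0$. So $T,M,H,m,T_s,M_s,H_s$ are smooth on $(w_L,w_R)$. Also $w_L<w_m$, because (8) gives $\int_{w_L}^{w_R}F'T\,dw=0$.

*Step 1: two logarithmic derivatives.* Put $\rho=T_s/T$ and $\sigma=M_s/M$. By (8) and condition 1, $M$ first increases and then decreases, so $M>0$. Equations (8) also give

$$\rho'=\frac{g\,(\rho H-H_s)}T,\qquad\sigma'=\frac{F'T}M(\sigma-\rho).$$

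Thus $\rho'$ has the sign of $g$.

For $w\le w_m$ and for $w\ge w_0$, the number $\sigma(w)$ is the average of $\rho$ between $w$ and the tip, with weight $|F'|T$. So $\sigma>\rho$ there. On $[w_m,w_0]$ we have $(\sigma-\rho)'\ge(F'T/M)(\sigma-\rho)$, so the inequality persists. Hence

$$\sigma>\rho>0\quad\text{on }(w_L,w_R),$$

and $\sigma'$ has the sign of $w-w_m$. In particular $M_s>0$, that is, $E_1>E_0$.

*Step 2: a linear fit.* Let $n=m_s$ on the left arc and $n=m_s-\delta$ on the right arc. Then $n$ is smooth across $w_0$, and $n'=-F'H_s$. By Step 1, the equations

$$m=\lambda T+\kappa M,\qquad n=\lambda T_s+\kappa M_s\tag{13}$$

define smooth functions $\lambda(w)$ and $\kappa(w)$. Put $e=F'-\lambda g$ and $j=\kappa F'-\lambda'$. Differentiating (13) in $w$ gives

$$eH-jT+\kappa'M=0,\qquad eH_s-jT_s+\kappa'M_s=0.\tag{14}$$

Consequently,

$$j=e\,\frac{\sigma H-H_s}{T(\sigma-\rho)},\qquad\kappa'=e\,\frac{\rho H-H_s}{M(\sigma-\rho)},$$

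so $j$ and $\kappa'$ have the sign of $e$.

*Step 3: $e$, $j$ and $\kappa$ are positive.* For $w\notin[w_m,w_0]$, two integrations by parts in (8) give

$$m=RT+KM+U,\qquad U=\int_w^{w_*}K'M\,du.$$

Put $\eta=0$ on the left and $\eta=-\delta/(\sigma-\rho)\ge0$ on the right. Solving (13), we find

$$T(R-\lambda)=\frac{U_s-\sigma U}{\sigma-\rho}+\eta,\qquad M(\kappa-K)=\frac{U_s-\rho U}{\sigma-\rho}+\eta.\tag{15}$$

Here

$$U_s-\sigma U=\int_w^{w_*}K'(u)M(u)\,[\sigma(u)-\sigma(w)]\,du.$$

This oriented integral is positive on $(w_0,w_R)$. It is negative and decreasing on $(w_L,w_m)$. Thus $e=g(R-\lambda)>0$ on both intervals. Letting $w\uparrow w_m$, we also obtain $\lambda(w_m)>R(w_m)$.

As $\ell\to0$ at either tip, (10) gives

$$M\sim\tfrac23|F'|\ell T,\quad U\sim\tfrac4{15}K'F'\ell^2T,\quad\rho\sim\frac{\nu}{2\ell},\quad\sigma\sim\frac{3\nu}{2\ell},\quad\frac{U_s}U\sim\frac{5\nu}{2\ell}.\tag{16}$$

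By (15), $\kappa\to K(w_L)>0$ at the left tip. So $\kappa$ is positive for as long as $e$ remains positive.

Suppose that $\lambda-R$ has a first zero in $(w_m,w_0)$. There $e=j=0$ and $\kappa>0$, so

$$(\lambda-R)'=\kappa F'-R'>0.$$

This is impossible at a first zero. Since also $e(w_0)=F'(w_0)>0$, the functions $e$, $j$ and $\kappa$ are positive throughout $(w_L,w_R)$.

*Step 4: the comparison function.* Define

$$\omega(w,v)=\frac1{E_0}\exp\Big(-\int_{v_0}^v\big[\lambda+\kappa(\phi(\tilde v)-F)\big]\,d\tilde v\Big),\qquad\mathcal A(w)=\int_{v_0}^{v_1}(\phi-F)\,\omega\,dv.$$

By (13), $\omega(w,v_i)=1/E_i$ for $i=0,1$. We claim that

$$\mathcal A(w)=0\quad\Longrightarrow\quad\mathcal A'(w)<0.\tag{17}$$

Fix a zero $w$, and regard $F,\lambda,\kappa,e,j,\kappa'$ as constants. Put

$$\Psi(v)=\int_{\phi^{-1}(F)}^v(\phi-F)\,\omega\,d\tilde v.$$

Then $\Psi(v_0)=\Psi(v_1)=:h_1$. For $0<h\le h_1$, let $v_0^\circ(h)<v_1^\circ(h)$ be the two solutions of $\Psi=h$. Define $y_i^\circ,T^\circ,M^\circ,H^\circ$ from these endpoints as in Section 3.1.

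The $h$-derivatives of $T^\circ,M^\circ,H^\circ$ are given by (9), with $E_i$ replaced by $1/\omega(v_i^\circ)$. By (14), the function

$$Q(h)=eH^\circ-jT^\circ+\kappa'M^\circ$$

therefore vanishes at $h_1$ together with its derivative.

For every $h$, the definition of $\omega$ and the equality $\Psi(v_0^\circ)=\Psi(v_1^\circ)$ give

$$\omega(v_0^\circ)-\omega(v_1^\circ)=\lambda\int_{v_0^\circ}^{v_1^\circ}\omega\,dv.\tag{18}$$

At $h_1$ the left side is $1/E_0-1/E_1>0$, so $\lambda>0$. Hence, for every $h$,

$$E:=\frac{\omega(v_0^\circ)}{\omega(v_1^\circ)}=\exp(\lambda T^\circ+\kappa M^\circ)>1.$$

It follows from (9) that $M^\circ$ increases with $h$. Since $\lambda,\kappa>0$, so does $E$. Moreover,

$$\frac{dT^\circ}{dM^\circ}=\frac E{E-1}\,\frac1{y_1^\circ}+\frac1{E-1}\,\frac1{y_0^\circ},$$

$$-\frac{dH^\circ}{dM^\circ}=\frac E{E-1}\,\frac{\psi(F+y_1^\circ)}{(y_1^\circ)^3}+\frac1{E-1}\,\frac{\psi(F-y_0^\circ)}{(y_0^\circ)^3}.$$

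Since $\psi$ is concave and $\psi(F)>0$, the functions $\psi(F\pm y)/y$ decrease in $y$. Both right-hand sides therefore decrease strictly with $h$. As $e,j>0$, the function $Q$ is strictly convex in $M^\circ$. Thus $Q>0$ on $(0,h_1)$.

Now let $\chi=\partial_w\ln\omega$, so that $\partial_v\chi=j-\kappa'(\phi-F)$. Differentiating $\mathcal A$ and using (18), we obtain

$$\begin{aligned}\mathcal A'&=g\,[\omega(v_0)-\omega(v_1)]-F'\int_{v_0}^{v_1}\omega\,dv+\int_{v_0}^{v_1}\chi\,d\Psi\\&=-e\int_0^{h_1}H^\circ\,dh+\int_0^{h_1}\big(jT^\circ-\kappa'M^\circ\big)\,dh\\&=-\int_0^{h_1}Q\,dh<0.\end{aligned}$$

This proves (17).

*Step 5: the signs at the tips.* Fix $w$ near a tip, and freeze $\lambda$, $\kappa$ and $\omega$ at this value of $w$. Let $G'=g$, and put

$$\widehat S(u)=R(u)-\lambda-\kappa\,(F(u)-F(w)).$$

Differentiate $e^{-\kappa G(u)}\int_{v_0(u)}^{v_1(u)}(\phi-F(u))\,\omega\,dv$ in $u$, and integrate from $w$ to the tip. This gives

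$$\mathcal A(w)=\int_w^{w_*}g(u)\widehat S(u)\int_{v_0(u)}^{v_1(u)}e^{-\kappa(G(u)-G(w))}\,\omega\,dv\,du.\tag{19}$$

By (15) and (16), $\eta=O(\ell)$, $\lambda=O(1)$ and $\kappa=O(\ell^{-1/2})$. On the region of integration, $\phi-F$ and $v-v_0$ are $O(\ell^{1/2})$. The inner integrand is therefore $(1+o(1))/E_0(w)$, uniformly.

Write $u=w+\tau(w_*-w)$ with $0\le\tau\le1$. Then $T(u)\sim T(w)\sqrt{1-\tau}$. With $T$, $M$ and $U$ evaluated at $w$, (16) gives

$$F(u)-F(w)\sim\frac{3\tau M}{2T},\qquad R(u)-R(w)-K(w)\big(F(u)-F(w)\big)\sim\frac{15\tau^2U}{8T}.$$

In addition, (15) gives $T(R-\lambda)=(1+o(1))U+\eta$ and $M(\kappa-K)=(2+o(1))U+\eta$. Hence, uniformly in $\tau$,

$$T\,\widehat S(u)=U\Big(\frac{15}8\tau^2-3\tau+1+o(1)\Big)+\eta\Big(1-\frac32\tau+o(1)\Big).$$

The integrals of the two polynomials against $\sqrt{1-\tau}\,d\tau$ are $16/105$ and $4/15$. In (19), the oriented measure $g\,du$ is positive at both tips.

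Near $w_L$ we have $U<0$ and $\eta=0$, so $\mathcal A<0$. Near $w_R$ we have $U>0$ and $\eta\ge0$, so $\mathcal A>0$. The first zero of $\mathcal A$ then contradicts (17). ∎

To apply the criterion to (5), define

$$X=\frac p{w^2}-\frac q\varpi\Big(1+\frac1\beta\Big),\qquad Y=\frac k{(1-w)^2}-\frac q\varpi\Big(1+\frac1\alpha\Big),\qquad W=X'Y-XY'.$$

Then

$$F'=Y-X,\qquad R_0'=\frac Y\beta-\frac X\alpha,\qquad\Big(\frac{R_0'}{F'}\Big)'=\frac{\varpi W}{F'^2}.\tag{20}$$

**Lemma 5.** *In (5), suppose that $k>0$ and $F'(\alpha)>0$. If $W\le0$ at some point of $(0,1)$, then every closed orbit has $\Lambda>0$. Otherwise the hypotheses of Theorem 4 hold.*

**Proof.** Suppose that $W(\hat w)\le0$. The function $L=Y'(\hat w)X-X'(\hat w)Y$ is a combination of $X$ and $Y$ with positive coefficients, so it is convex. Since $L'(\hat w)=0$ and $L(\hat w)\ge0$, it is nonnegative.

For a suitable $\kappa_0\in(1/\alpha,1/\beta)$, the function

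$$R_0'-\kappa_0F'=(\kappa_0-1/\alpha)X+(1/\beta-\kappa_0)Y$$

is a positive multiple of $L$. Take $\kappa=\kappa_0/\epsilon$ in (12). By (7), we can choose $\lambda$ so that $\epsilon S$ equals $N_0/(w-\alpha)$ plus a nondecreasing function that vanishes at $\alpha$. Since $N_0>0$, we get $gS>0$, and hence $\Lambda>0$.

Now suppose that $W>0$ everywhere. The function $F$ is strictly convex and tends to $+\infty$ at both ends of $(0,1)$, which gives condition 1. On $(w_m,\alpha)$, the function $F'$ is positive and increasing, while $g$ is negative and increasing. This gives condition 3. Finally,

$$\epsilon K=\frac{R_0'}{F'}-\frac{N_0}{(w-\alpha)^2F'}.$$

The first term has positive derivative by (20). The function $(w-\alpha)^2F'$ increases on $(0,w_m)$ and on $(\alpha,1)$, so $K'>0$ on both intervals. Since $\epsilon K\to1/\alpha$ as $w\downarrow0$, condition 2 follows. ∎

### 3.4 The global bound

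**Theorem 6.** *For all real $a,b,c,d$ and all $\theta,\mu>0$, system (1) has at most two closed orbits in the unit square, counted with multiplicity. If there are two distinct closed orbits, both are hyperbolic, the inner one is stable, and the outer one is unstable.*

**Proof.** By Lemmas 1 and 2 and the symmetry (2), it suffices to treat (5). Lemmas 2, 3 and 5, together with Theorem 4, give the following property for every member of that family:

$$\text{every multiple zero of }\mathcal D\text{ satisfies }\frac{d^2\mathcal D}{ds^2}>0.\tag{21}$$

In particular, the zeros are isolated. We show that $\mathcal D$ cannot be positive between two consecutive zeros, by rotating the vector field in the sense of Duff [3].

Suppose that it is, and let $\mathcal U$ be the closed annulus between the two closed orbits. Replace $F$ by

$$F_\tau=F-\tau\Big(\frac1{1-w}-\frac1\beta\Big),\qquad\tau\ge0.$$

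The new system belongs to the family (5) and has the same equilibrium. The added term has the sign of $-g$. For $\tau>0$, the flow therefore crosses both boundary curves of $\mathcal U$ toward the side containing the equilibrium, with tangency only on $w=\alpha$.

Let $\mathcal T$ be the set of $\tau\ge0$ for which $\mathcal U$ contains a closed orbit. This set is closed, by the Poincaré-Bendixson theorem. It is bounded, because for large $\tau$ the divergence $F_\tau'$ is negative on $\mathcal U$ and on the region it encloses.

Suppose that, for some $\tau$, an orbit in the interior of $\mathcal U$ makes a full turn and returns farther out. It is then trapped between that turn and the outer boundary. The same holds for slightly larger parameters, which therefore belong to $\mathcal T$.

Applying this observation at $\tau=0$ gives $\tau_*=\max\mathcal T>0$. The corresponding closed orbit lies in the interior of $\mathcal U$. Applying the observation at $\tau_*$ shows that the displacement is nonpositive near this orbit. This contradicts (21).

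So $\mathcal D<0$ between any two consecutive zeros. By (21), both zeros are simple, with the inner orbit stable and the outer one unstable. Three zeros are impossible, since the middle one would be both stable and unstable. A single zero has multiplicity at most two by (21). ∎

**Corollary 7.** *If (1) has two distinct closed orbits, then either $c<-\mu$ and $d>\mu$, or $b<-\mu$ and $a>\mu$. In particular, there is at most one closed orbit whenever $b,c\ge0$.*

**Proof.** Up to the symmetry (2), the system has the form (5) with $k>0$. Then $F$ tends to $+\infty$ at both ends of $(0,1)$, while $F(\alpha)<1$. Thus $F=1$ has two solutions, and the cubic

$$z\,(Az+B-P(z))=\mu z^3+(c+\mu)z^2+(d-\mu)z-\mu$$

has at least two positive roots. Descartes' rule of signs gives $c+\mu<0<d-\mu$. The other alternative is the image of this one under (2). ∎

A second limit cycle therefore requires a coordination game at one of the two extreme resource levels. The corollary also shows that, for the games of [6], the conditions $\theta=1$ and $A=B$ are not needed to exclude a second cycle.

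### 3.5 Coexistence of two limit cycles

We construct the examples in the limit of rare mutation. Fix $A$, $B$, $\theta$, $a/\mu$ and $b/\mu$, with $\xi_1<0<\zeta$. Then $F=\mu\bar F$ in (5), where $\bar F$ and $g$ do not depend on $\mu$. The coefficients $\bar k=k/\mu$ and $\bar C=C/\mu$ can be chosen freely.

Put $G(w)=\int_\alpha^wg$. For $h>0$, let $u_-(h)<\alpha<u_+(h)$ be the solutions of $G=h$. When $\bar F>0$ on $(0,1)$, define

$$J(h)=\int_{u_-(h)}^{u_+(h)}\frac g{\bar F}\,dw=\int_0^h\Big(\frac1{\bar F(u_+)}-\frac1{\bar F(u_-)}\Big)\,d\tilde h.\tag{22}$$

**Lemma 8.** *If $\bar F>0$ on $(0,1)$ and $J$ changes sign at least twice, then the system has at least two closed orbits for all sufficiently small $\mu>0$.*

**Proof.** See Appendix B. ∎

Let $\Delta(h)=\bar F(u_+)-\bar F(u_-)$. As $h\to\infty$, we have $u_-\asymp e^{-h/(\epsilon\alpha)}$ and $1-u_+\asymp e^{-h/(\epsilon\beta)}$. Since $\beta<\alpha$,

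$$\Delta\to+\infty\ \text{ if }\bar k>0,\qquad\Delta\to-\infty\ \text{ if }\bar k=0.\tag{23}$$

**Theorem 9.** *Fix $A,B\in\mathbb R$ and $\theta>0$. System (1) has two distinct closed orbits for some $\mu>0$ and some payoffs with $a+c=A$ and $b+d=B$ if and only if*

$$\zeta>0,\qquad\xi_1\xi_2<0,\qquad\theta^3\xi_1+\xi_2>0.\tag{24}$$

*In that case, such payoffs exist for every sufficiently small $\mu>0$.*

**Proof.** The first two inequalities are necessary by Lemmas 1 and 2. Condition (24) is invariant under (2), so we may work with (5). By (6),

$$X(\alpha)=\frac{q\alpha\,(\theta^3\xi_1+\xi_2)}{\xi_1}.$$

The third inequality is therefore equivalent to $X(\alpha)<0$.

By Lemmas 2 and 3, two closed orbits require $k>0$ and $F'(\alpha)>0$. If $X(\alpha)\ge0$, then $Y(\alpha)=X(\alpha)+F'(\alpha)>0$. Since $X'<0<Y'$, this gives $W(\alpha)<0$, and Lemma 5 leaves at most one closed orbit. So (24) is necessary.

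Conversely, let $X(\alpha)<0$. Put $\mathcal I(h)=\int_0^h\Delta$, which does not depend on $\bar C$. Let $k_H$ be the value of $\bar k$ at which $\bar F'(\alpha)=0$, and put $k_0=\max\{0,k_H\}$.

At $\bar k=k_0$, the function $\mathcal I$ is negative somewhere. If $k_0=0$, this follows from (23). If $k_0=k_H>0$, then $N_0=0$, and (20) gives $\epsilon R'(\alpha)=\varpi X(\alpha)<0$. In that case

$$\mu\,\frac{d\Delta}{dh}=R(u_+)-R(u_-)<0$$

for small $h$, and the claim follows again.

Now take $\bar k$ slightly larger than $k_0$. The negative value of $\mathcal I$ persists. Moreover, $\mathcal I>0$ for small $h$ because $\bar F'(\alpha)>0$, and $\mathcal I>0$ for large $h$ by (23).

For large $\bar C$ the function $\bar F$ is positive, and $\bar C^2J(h)\to-\mathcal I(h)$ as $\bar C\to\infty$ for each $h$. Thus $J$ changes sign at least twice when $\bar C$ is large, and Lemma 8 applies. ∎

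For $\theta=1$, condition (24) says that $-B<A<-B/2$ or $-A<B<-A/2$. In this case two limit cycles occur even if three of the four sign conditions of [6] are kept.

**Theorem 10.** *Let $\theta=1$ and $-B<A<-B/2$. There is a nonempty open interval of numbers $a_0>0$ such that, for each of them and all sufficiently small $\mu>0$, system (1) with*

$$a=b=a_0\mu,\qquad c=A-a_0\mu,\qquad d=B-a_0\mu$$

*has exactly two limit cycles. In these examples $a,b,d>0$ and $c<0$. Their images under (2) have $a,c,d>0$ and $b<0$.*

**Proof.** In the coordinate $z\in(0,1/\alpha)$,

$$\bar F=\frac{(1+z)(1+a_0z-z^2)}{Bz(1-\alpha z)}.$$

For $a_0>1/\alpha-\alpha$, we have $\bar F>0$ and $\bar k>0$. By (6), in the coordinate $w$ we have $F'(\alpha)=q\beta+k/\beta^2>0$. Hence $J<0$ for small $h$. By (22) and (23), $J$ is strictly decreasing for large $h$. Its limit is

$$J_\infty(a_0)=\int_0^{1/\alpha}\frac{z-1}{(1+z)(1+a_0z-z^2)}\,dz.$$

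As $a_0\downarrow1/\alpha-\alpha$, a zero of the denominator approaches $1/\alpha>1$, so $J_\infty\to+\infty$. As $a_0\to\infty$, the contribution of $(0,1)$ to $a_0J_\infty$ tends to $-\infty$, while the rest stays bounded. So $J_\infty$ has a largest zero $a_*$ and is negative beyond it.

At $a_0=a_*$, the function $J$ eventually decreases to zero, so $J(h_1)>0$ for some $h_1$. For $a_0$ slightly larger than $a_*$, it is thus negative for small $h$, positive at $h_1$, and negative for large $h$. Lemma 8 gives two closed orbits, and Theorem 6 excludes any others. ∎

The two cycles are hyperbolic, so they persist on an open set of parameters. The basin of the stable cycle is the region inside the unstable one, with the equilibrium removed. Almost global stability therefore fails together with uniqueness.

## 4 Incentive-based Control

In [6], each cooperator receives a constant reward. We allow the reward to depend on the resource:

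$$u(r)=u_0+u_1r.$$

The controlled system is again (1), with payoffs

$$(a+u_0,\ b+u_0,\ c-u_0-u_1,\ d-u_0-u_1)$$

and feedback strengths $A-u_1$ and $B-u_1$. By Theorem 6, no such reward produces more than two limit cycles. Whether it can produce two depends on its slope.

**Corollary 11.** *Suppose that the uncontrolled game has $a,b,c,d>0$, and let $\theta,\mu>0$. If*

$$u_1\le\min\Big\{\frac{2A+\theta B}{2+\theta},\ \frac{A+2\theta B}{1+2\theta}\Big\},\tag{25}$$

*then the controlled system has at most one closed orbit, and any such orbit is hyperbolic and stable. This covers all constant rewards.*

*For $\theta=1$ and $0<A<B$, the threshold is sharp in the following sense. For every $u_1$ with*

$$\frac{2A+B}3<u_1<\frac{A+B}2$$

*and every sufficiently small $\mu>0$, there is a game with $a,b,c,d>0$ and these feedback strengths for which the reward $u_1r$ gives exactly two limit cycles.*

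**Proof.** Condition (25) says that $\xi_1,\xi_2\ge0$ for the controlled system, so Lemmas 1 and 2 apply.

For the second claim, the pair $(A-u_1,B-u_1)$ satisfies the hypothesis of Theorem 10. Take $a_0$ from that theorem, and use the uncontrolled payoffs $(a_0\mu,\ a_0\mu,\ A-a_0\mu,\ B-a_0\mu)$. They are positive for small $\mu$. ∎

## 5 Conclusions and Future Work

For two strategies, a positive mutation rate, a logistic resource and payoffs affine in that resource, the maximal number of limit cycles is two. The feedback strengths that allow two are exactly those in (24). A second cycle requires a coordination game at an extreme resource level, and it then bounds the basin of the stable oscillation.

Our examples are proved for sufficiently small mutation rates, without an explicit threshold. We have not located the bifurcation surfaces that bound the two-cycle region in the full parameter space. It would also be useful to know whether Theorem 4 applies to other population models, and what bound holds when the mutation rate depends on fitness or on the resource.

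## References

[1] C. Cao, H. Chen, and Y. Tang. New criteria for upper bounds on the number of limit cycles in Liénard systems. arXiv:2610.30417, 2026.

[2] W. A. Coppel. Some quadratic systems with at most one limit cycle. *Dynamics Reported*, 2:61–88, 1989.

[3] G. F. D. Duff. Limit-cycles and rotated vector fields. *Annals of Mathematics*, 57:15–31, 1953.

[4] F. Dumortier and C. Rousseau. Cubic Liénard equations with linear damping. *Nonlinearity*, 3:1015–1039, 1990.

[5] A. Gasull, L. F. S. Gouveia, and P. Santana. On the limit cycles of a quartic model for evolutionary stable strategies. arXiv:2410.15354, 2024.

[6] L. Gong, W. Yao, J. Gao, and M. Cao. Limit cycles analysis and control of evolutionary game dynamics with environmental feedback. *Automatica*, 145:110536, 2022. arXiv:2205.10734.

[7] T.-H. Hsu. Number and stability of relaxation oscillations for predator-prey systems with small death rates. *SIAM Journal on Applied Dynamical Systems*, 18:33–67, 2019.

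[8] J. Hofbauer and K. Sigmund. *Evolutionary Games and Population Dynamics*. Cambridge University Press, 1998.

[9] Y. Kuang and H. I. Freedman. Uniqueness of limit cycles in Gause-type models of predator-prey systems. *Mathematical Biosciences*, 88:67–84, 1988.

[10] Y. Liu, L. Cao, and B. Wu. General non-linear imitation leads to limit cycles in eco-evolutionary dynamics. arXiv:2210.10552, 2022.

[11] OpenAI. Two limit cycles for quintic Liénard systems. Preprint, github.com/openai/math, September 2026.

[12] G. S. Rychkov. The maximal number of limit cycles of the system $\dot y=-x$, $\dot x=y-\sum_{i=0}^2a_ix^{2i+1}$ is equal to two. *Differential Equations*, 11, 1975.

[13] A. R. Tilman, J. B. Plotkin, and E. Akçay. Evolutionary games with environmental feedbacks. *Nature Communications*, 11:915, 2020.

[14] J. S. Weitz, C. Eksin, K. Paarporn, S. P. Brown, and W. C. Ratcliff. An oscillating tragedy of the commons in replicator dynamics with game-environment feedback. *Proceedings of the National Academy of Sciences*, 113:E7518–E7525, 2016.

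[15] Z. Zhang. Proof of the uniqueness theorem of limit cycles of generalized Liénard equations. *Applicable Analysis*, 23:63–76, 1986.

## Appendix A. Proof of Lemma 3

We adapt the scaling argument of Coppel [2] and of Dumortier and Rousseau [4] to the logistic nonlinearity.

*The two branches.* The function $F$ is strictly convex, with minimum $f_m$ at a point $w_m\ge\alpha$. For $f>f_m$, let $w_-(f)<w_m<w_+(f)$ solve $F=f$, and put $\gamma_\pm(f)=(g/F')(w_\pm)$. We claim that there is $f_c\ge F(\alpha)$ such that

$$\gamma_+>\gamma_-\ \text{ on }(f_m,f_c),\qquad 0<\gamma_+<\gamma_-\ \text{ and }\ \gamma_+\text{ decreases on }(f_c,\infty).\tag{A.1}$$

For $f_m<f\le F(\alpha)$, we have $\gamma_-\le0<\gamma_+$. For $f>F(\alpha)$, both are positive. Put

$$\hat X=\frac p{w_-w_+},\qquad\hat Y=\frac k{(1-w_-)(1-w_+)}.$$

The equality $F(w_-)=F(w_+)$ says that $\hat X=\hat Y+q$. So $\hat Y$ determines the sum and the product of $w_\pm$, and is therefore an injective function of $f$. It is continuous and tends to infinity with $f$, so it is increasing.

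By (7), for $f>F(\alpha)$,

$$\epsilon\,\frac{R(w_+)-R(w_-)}{w_+-w_-}=\Big[\varpi\hat Y-q\Big(1+\frac1\alpha\Big)\Big]+\frac{N_0}{(\alpha-w_-)(w_+-\alpha)}.$$

Since $N_0\le0$, the right side increases strictly to $+\infty$. Let $f_c$ be its zero, or $F(\alpha)$ if it has none.

The bracket is the divided difference of the convex function $R_0$, and it is positive for $f>f_c$. Hence $R_0'(w_+)>0$ for such $f$, and (7) gives $R'(w_+)>0$. This proves (A.1).

*The two parts of a closed orbit.* A closed orbit satisfies $\int F'T\,dw=0$, so it crosses $w=w_m$. Map its parts to the right and left of this line into the $(f,r)$-plane by $f=F(w)$ and $r=\phi(v)$. Call the images $\Gamma_+$ and $\Gamma_-$.

Each image consists of a lower and an upper graph over $[f_m,f_\pm)$. These graphs meet at a tip $(f_\pm,f_\pm)$ and solve

$$\frac{dr}{df}=\frac{h_\pm(f,r)}{f-r},\qquad h_\pm=\psi(r)\gamma_\pm(f).\tag{A.2}$$

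Let $T_\pm$ and $H_\pm$ be the corresponding values of $T$ and $H$. Then

$$\int_{f_m}^{f_+}T_+\,df=\int_{f_m}^{f_-}T_-\,df,\qquad\Lambda=\int_{f_m}^{f_+}H_+\,df-\int_{f_m}^{f_-}H_-\,df.\tag{A.3}$$

We use two comparisons.

(i) The two curves have the same endpoints at $f_m$, and the $\gamma_\pm$ are integrable there because $\gamma_\pm\,df=g\,dw$. By (A.1), $\Gamma_+$ lies strictly inside $\Gamma_-$ for $f_m<f<\min\{f_c,f_+,f_-\}$.

(ii) Suppose that $f_+>f_c$. Let another curve of the same shape solve (A.2) with a coefficient $\tilde h$ that exceeds $h_+$ for $f>f_c$ and $0<r<1$. If its tip is at or beyond $f_+$, then it lies strictly outside $\Gamma_+$ on $(f_c,f_+)$.

To prove (ii), note that each graph satisfies

$$\frac d{df}\frac{(f-r)^2}2=f-r-h,$$

where $h$ is its coefficient. This gives the ordering just below $f_+$, also when the tips coincide. It also excludes a largest point of contact in $(f_c,f_+)$.

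If $f_+\le f_-$, then (i) and (ii) give $T_+<T_-$ almost everywhere on $(f_m,f_+)$, contrary to (A.3). Hence $f_+>f_-$. Comparison (i) then forces $f_->f_c$. In particular $0<f_c<1$.

*Scaling.* Put

$$\vartheta=\frac{f_+-f_c}{f_--f_c}>1,\qquad\pi(y)=f_c+\frac{y-f_c}\vartheta.$$

Dilate the part of $\Gamma_-$ with $f\ge f_c$ by the factor $\vartheta$ about $(f_c,f_c)$. The dilated curve has its tip at $f_+$ and solves (A.2) with

$$\tilde h=\vartheta\,\psi(\pi(r))\,\gamma_-(\pi(f)).$$

Concavity gives $\vartheta\psi(\pi(r))\ge\psi(r)+(\vartheta-1)\psi(f_c)>\psi(r)$. By (A.1), $\gamma_-(\pi(f))>\gamma_+(\pi(f))\ge\gamma_+(f)$. So (ii) applies.

The integral of $df/|f-r|$ is invariant under the dilation. Therefore

$$\int_{f_c}^{f_+}H_+\,df>\int_{f_c}^{f_-}H_-\,df.$$

By (i), $H_+>H_-$ on $(f_m,f_c)$. Now (A.3) gives $\Lambda>0$. ∎

## Appendix B. Proof of Lemma 8

The orbits in question alternate between a long passage near $r=0$ and a short outbreak of the resource. This entry-exit mechanism is familiar from predator-prey systems [7]. We give the required estimates directly.

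*The limiting map.* The function $J$ is analytic, so it changes sign at two distinct isolated zeros. Let $h_*$ be one of them. For $u$ near $u_-(h_*)$, define $L(u)>\alpha$ and $\Pi_0(u)<\alpha$ by

$$\int_u^{L(u)}\frac g{\bar F}\,dw=0,\qquad G(\Pi_0(u))=G(L(u)).$$

Then $\Pi_0(u)-u$ has the sign of $J(G(u))$. Choose a small compact interval $\mathcal N$ around $u_-(h_*)$ such that this difference has opposite signs at the endpoints. Choose $[w_1,w_2]\subset(0,1)$ with $\mathcal N$, $L(\mathcal N)$ and $\Pi_0(\mathcal N)$ in its interior.

We follow the orbit that starts on the nullcline at $w=u\in\mathcal N$, $r=F(u)$. All estimates are uniform in $u$ as $\mu\to0$. Along orbits, $g\,dw=(F-r)\,dv$ and $r\,dv=dr/(1-r)$.

*The lower passage.* The orbit enters the region $r<F$. While it remains there with $w\le w_2$, the variable $r$ is $O(\mu)$ and has at most two monotone pieces. Hence

$$\int_u^w\frac g{\bar F}=\mu\,(v-v_{\rm start})-\int\frac{dr}{(1-r)\bar F}=\mu\,(v-v_{\rm start})+O(\mu).\tag{B.1}$$

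The difference $v-v_{\rm start}$ is bounded above independently of $\mu$, and it is $O(1)$ on the nullcline. For small $\mu$, (B.1) therefore prevents the orbit from reaching $w_2$ and from converging to the equilibrium. It also bounds $v$ below for each fixed $\mu$.

So the orbit meets the nullcline again, at some $\hat w>\alpha$. By (B.1), $\hat w=L(u)+o(1)$.

*The upper passage.* The orbit now enters the region $r>F$. While it remains there with $w\ge w_1$,

$$G(w)-G(\hat w)=\ln(1-r)+O(\mu)+\mu\int\bar F\,dv.\tag{B.2}$$

As long as $r$ increases, the last term is $O(\mu)\,[\ln(1/\mu)-\ln(1-r)]$. The left side is bounded, so $r$ stays bounded away from $1$. Afterwards $r$ decreases, and it remains above a constant multiple of $\mu$. The total variation of $v$ is thus $O(\ln(1/\mu))$, and (B.2) becomes

$$G(w)-G(\hat w)=\ln(1-r)+o(1).$$

This again prevents the orbit from reaching $w_1$ and from converging to the equilibrium. The orbit therefore returns to the nullcline at an abscissa $\Pi_\mu(u)<\alpha$. There $r=O(\mu)$, so $\Pi_\mu(u)=\Pi_0(u)+o(1)$.

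*Conclusion.* The crossings of the nullcline are transversal, so $\Pi_\mu$ is continuous. By the intermediate value theorem, it has a fixed point in $\mathcal N$ for all small $\mu$. The two zeros of $J$ give fixed points in disjoint intervals. Since a closed orbit has only one left tip, these are two distinct closed orbits. ∎
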